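# A Deterministic Quasi-Polynomial Scheme for Gaussian Probabilities of Polytopes with Many Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that evaluates the Gaussian probability of a polytope with $m$ facets in $\mathbb R^T$ to relative error $\varepsilon$ in time $\exp((\Lambda\log(mT/\varepsilon))^{O(1)})$, where $\Lambda$ is a local condition number. The constraint matrix may be dense, $m$ may far exceed $T$, and the probability may be exponentially small. For polytopes with polynomially many random facets and a constant margin, $\Lambda=O(\log T)$, so the time is quasi-polynomial. The method writes the log-probability as the cost to go of a Markov process and discretizes the noise of that process, with an a priori error bound.

## I. Introduction

Let $\gamma$ be the standard Gaussian measure and let $\mathcal P=\{x\in\mathbb R^T:Ax\le b\}$ have $m$ constraints. The number $\gamma(\mathcal P)$ appears as a chance constraint, as a probit likelihood and as a solid angle. Jones and Peet [1] expressed it as the cost to go of a Markov process, smoothed the terminal cost, and bounded the error of a grid approximation. For additive error $\varepsilon$ their bound requires mesh of order $\varepsilon^2$ in $m$ dimensions, and so at least of order $\varepsilon^{-2m}$ states.

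We improve this guarantee for polytopes that are well conditioned locally. The error becomes relative and the cost becomes quasi-polynomial (Theorem 2). Only small sets of nearly intersecting facets need to have independent normals. In particular the covariance $AA^\top$ may be singular, as it is whenever $m>T$. Random polytopes satisfy the hypothesis (Corollary 2).

Several other approaches are known. Genz's method [2] is the practical standard, and the holonomic gradient method [3] solves a differential equation with one unknown for each face. Randomized algorithms achieve relative error in polynomial time [4], whereas deterministic volume algorithms with only oracle access cannot [5]. Pseudorandom generators for polytopes [6], [7] give additive error $\varepsilon$ in time $\mathrm{poly}(T)\exp(\mathrm{poly}(\log m,1/\varepsilon))$, which does not resolve exponentially small probabilities. Recent deterministic schemes with relative error assume sparse and weak interactions [8], very small interaction entries [9], or a cube cut by a fixed number of constraints [10]. For the volume of a general polytope, Tandon [11] obtains a factor $2^{O(T)}$ in quasi-polynomial time. We know of no earlier deterministic quasi-polynomial scheme with relative error for the class treated here, even for random polytopes with $2T$ facets.

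Our process is a Langevin chain along a cooling schedule, in the spirit of [4]. We first bound all derivatives of the chain with respect to its noise, independently of the dimension. We then show that the chain is close to only a few facets at any time. Those facets have independent normals, so the drift can be represented locally by a second chain whose nonlinearity acts coordinatewise. This lets us replace the noise by a variable with small support.

Several ingredients are borrowed. Sums of independent vectors of bounded independence were used by Kane [12] and by Kelley and Meka [13]. Deterministic driving noise appears in [14], [15]. Montanari and Ren [16] combine interpolation with polynomial approximation of Langevin dynamics to study Ising free energies. Lemma 1 iterates the Poincaré inequality along Appell polynomials, a device from higher-order concentration [17] and from work on the KLS conjecture. The covariance splitting in Proposition 2 is the known probit representation of orthant probabilities; see [18].

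Section III defines the class of polytopes and the process. Section IV studies processes driven by noise of bounded independence. Section V contains the approximation scheme and its error bounds. Section VI gives examples and Section VII concludes.

## II. Notation

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $W_2$ for the Wasserstein distance. The rows of $A$ are $a_i$, and $A_S$ consists of the rows with $i\in S$. The letter $g$ denotes a standard Gaussian vector, and $\|F\|_q=(\mathbb E|F(g)|^q)^{1/q}$.

For an integer $\Lambda\ge2$ and $\varepsilon\in(0,1/2)$, put
$$\ell=\max\{\ell_0,\lceil\log(mT\Lambda/\varepsilon)\rceil\},\quad k=\ell^2,\quad r=\lceil T/\Lambda\rceil,\quad R=(\Lambda\ell)^{10},\quad M=R^{30}.$$
A quantity is *moderate* if it is at most $(\Lambda\ell)^C$, *polynomial* if it is at most $e^{C\ell}$, and *negligible* if it is at most $e^{C\ell-c\ell^2}$. The constants $c,C>0$ are absolute, and the absolute constant $\ell_0$ is chosen last. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. A negligible quantity stays negligible under square roots and multiplication by polynomial quantities.

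For smooth $F:\mathbb R^d\to\mathbb R^n$, view $D^jF(x)$ as a linear map from the Euclidean space $(\mathbb R^d)^{\otimes j}$ to $\mathbb R^n$. We call $F$ *$\eta$-regular* if
$$\|D^jF(x)\|\le j!\,\eta^j\qquad\text{for all }x\text{ and }1\le j\le k.$$
If $F$ is $\eta$-regular, then $BF+u$ is $\max(1,\|B\|)\eta$-regular for any constant matrix $B$ and vector $u$. A map $y\mapsto(v_i(y_i))_i$ is $1$-regular if each $v_i$ is.

Operator norms multiply under tensor products. So if $G$ is $1$-regular and $\|D^jF\|\le j!f_j$, the Faà di Bruno formula gives
$$\|D^j(G\circ F)\|\le j!\,[s^j]\sum_{l\ge1}f(s)^l,\qquad f(s)=\sum_{j=1}^kf_js^j.\tag{1}$$
Here $[s^j]$ extracts a coefficient, and the $l$-th summand bounds the terms containing $D^lG$. In particular $G\circ F$ is $2\eta$-regular when $F$ is $\eta$-regular.

## III. The Log-Probability of a Polytope Is a Cost to Go

### A. Locally conditioned polytopes

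**Definition 1.** The pair $(A,b)$ is *$\Lambda$-conditioned* if it has Properties 1–3.

**Property 1.** $\|A_S\|\le1$ whenever $|S|\le r$.

**Property 2.** If $|S|\le r$ and some $x\in\mathcal P$ has $b_i-a_ix\le1/(2\Lambda)$ for all $i\in S$, then $A_SA_S^\top\succeq\Lambda^{-2}I$.

**Property 3.** There is $x_0$ with $|x_0|\le\Lambda\sqrt T$ and $b_i-a_ix_0\ge1/\Lambda$ for all $i$.

**Remark 1.** After scaling its rows, every polytope with nonempty interior is $\Lambda$-conditioned for some $\Lambda$, because $\Lambda\ge T$ gives $r=1$. The case of interest is polylogarithmic $\Lambda$. Property 2 allows two-sided constraints, since opposite facets are never nearly tight together. The point $x_0$ can be found by convex quadratic programming.

From now on $(A,b)$ is $\Lambda$-conditioned.

### B. Smoothed constraints

For a closed convex set $K$ with nonempty interior, let $V_K(y)=-\log\mathbb P(y+g\in K)$. Let $\nu_{K,y}$ be the law of $y+g$ conditioned to lie in $K$, and let $\beta_K(y)$ be its mean. By the Brascamp–Lieb inequality [19],
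$$\operatorname{Var}_{\nu_{K,y}}f\le\mathbb E_{\nu_{K,y}}|\nabla f|^2.\tag{2}$$

**Lemma 1.** We have $\nabla V_K(y)=y-\beta_K(y)$ and $0\preceq\nabla^2V_K\preceq I$. The maps $\beta_K$ and $\nabla V_K$ are $1$-regular. If $X\sim\nu_{K,y}$, $|a|\le1$ and $s\ge0$, then $\mathbb P(\langle a,X-\beta_K(y)\rangle\ge s)\le e^{-s^2/2}$.

*Proof.* Differentiation gives the first identity and $D\beta_K=\operatorname{Cov}X$, which lies between $0$ and $I$ by (2). The Hessian of $\theta\mapsto\log\mathbb Ee^{\langle\theta,X\rangle}$ is $D\beta_K(y+\theta)\preceq I$, which gives the tail bound.

Let $P_j(x)$ be the $j$-th derivative at $\theta=0$ of $e^{\langle\theta,x\rangle}/\mathbb Ee^{\langle\theta,X\rangle}$. For $j\ge1$ and a symmetric tensor $\Theta$ with slices $\Theta_i$,
$$\mathbb EP_j(X)=0,\qquad\partial_i\langle P_j,\Theta\rangle=j\langle P_{j-1},\Theta_i\rangle.$$
By (2) and induction, $\mathbb E\langle P_j(X),\Theta\rangle^2\le j!^2|\Theta|^2$. Finally,
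$$D^j\beta_K(y)[\Theta]=\mathbb E[(X-\beta_K(y))\langle P_j(X),\Theta\rangle],$$
and this has norm at most $j!|\Theta|$ because $\operatorname{Cov}X\preceq I$. ∎

### C. The process

All processes below have the form
$$X_0=0,\qquad Y_t=B_tX_t+U_t,\qquad X_{t+1}=(1-h)X_t-hB_t^\top\nabla V_{K_t}(Y_t)+\sqrt{2h}\,\xi_t,\tag{3}$$
where $\|B_t\|\le L$, $L\ge1$ and $h\le1/(1+L^2)$. By Lemma 1 each update is a $(1-h)$-contraction in $X_t$. Hence $X_t$ is $\sqrt2$-Lipschitz in $\xi=(\xi_0,\xi_1,\dots)$, and an error of size $h\delta$ in every step moves the path by at most $\delta$.

Put $\sigma=\sqrt{1+R^2}$, $w_0=\sigma x_0/R$ and $c_i=\sigma(b_i-a_ix_0)\ge R/\Lambda$. Define
$$K_S=\{y:a_iy\le c_i\text{ for all }i\in S\},\qquad V_S=V_{K_S},\qquad\beta_S=\beta_{K_S}.$$
We omit $S$ when it contains all the indices. Since $1-\gamma(K_S)$ is negligible, $|\beta_S(0)|\le1$, and so $|\nabla V_S(y)|\le1+|y|$.

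Let $N=h^{-2}$ be an integer and let $\rho_t=R(t-N)_+/N$ for $0\le t\le2N$. The *main process* is (3) with $B_t=\rho_tI$, $U_t=-\rho_tw_0$ and $K_t=K$. Its total cost is
$$\mathcal C(\xi)=\frac RN\sum_{t=N}^{2N-1}\langle X_t-w_0,\nabla V(Y_t)\rangle.\tag{4}$$
Let $\pi_\rho$ have density proportional to $\exp(-|w|^2/2-V(\rho(w-w_0)))$.

**Proposition 1.** There is a polynomial quantity $Q$, independent of $h$, such that for standard Gaussian $\xi$ and $N\le t\le2N$,
$$W_2(\operatorname{Law}X_t,\pi_{\rho_t})\le Q\sqrt h,\qquad|\mathbb E\,\mathcal C(\xi)+\log\gamma(\mathcal P)|\le Q\sqrt h+\text{negligible}.$$

*Proof.* Let $Z(\rho)=\mathbb Ee^{-V(\rho(g-w_0))}$. Then $Z(R)=\gamma(\mathcal P)$, the number $|\log Z(0)|$ is negligible, and
$$-(\log Z)'(\rho)=\mathbb E_{\pi_\rho}\langle w-w_0,\nabla V(\rho(w-w_0))\rangle.\tag{5}$$
By Lemma 7(a),(b) in the Appendix, the $\pi_\rho$ have polynomial second moments and $\rho\mapsto\pi_\rho$ has a polynomial Lipschitz constant in $W_2$. By Lemma 7(c), the distances $\delta_t=W_2(\operatorname{Law}X_t,\pi_{\rho_t})$ therefore satisfy
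$$\delta_{t+1}\le(1-h)\delta_t+Q'(h^{3/2}+N^{-1})$$
with $Q'$ polynomial. Since $\delta_0=\sqrt T$ and $(1-h)^N\le h$, the first claim follows.

The integrand in (5) is an inner product of Lipschitz maps. By Cauchy–Schwarz, replacing $\pi_{\rho_t}$ by $\operatorname{Law}X_t$ changes (5) by a polynomial multiple of $\sqrt h$. In the same way, (5) has a polynomial Lipschitz constant in $\rho$. Now compare the expectation of (4) with the integral of (5) over $[0,R]$. ∎

We fix $h=2^{-C_1\ell}$, where $C_1$ is a sufficiently large absolute integer.

## IV. Markov Processes Driven by Designs

**Definition 2.** A finitely supported random vector $z\in\mathbb R^d$ is a *design* if
$$|\mathbb Ep(z)^2-\mathbb Ep(g)^2|\le e^{-k}\,\mathbb Ep(g)^2$$
for all polynomials $p$ of degree less than $2k$.

For polynomial $d$, Lemma 6 in the Appendix constructs a design from $O(k^2\log k)$ uniform bits, with entries bounded by $\sqrt{8k}$. We use only these designs.

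Let $\Pi$ be the orthogonal projection in $L^2(\gamma)$ onto polynomials of degree less than $k$, applied coordinatewise. Put $\|F\|_z=(\mathbb E|F(z)|^2)^{1/2}$, and define the *defect* and the *residual* by
$$\operatorname{def}(F)=\|F-\Pi F\|_z,\qquad\operatorname{res}(G,F)=\|\Pi(G\circ F)-G\circ\Pi F\|_z.$$
If $G$ is $1$-Lipschitz, then
$$\operatorname{def}(G\circ F)\le\operatorname{res}(G,F)+\operatorname{def}(F).\tag{6}$$
Regularity alone does not make the defect small. It does make scalar residuals small, and contraction then controls the defect of a process.

**Lemma 2.** Let $F:\mathbb R^d\to\mathbb R$ be $\eta$-regular with $\eta\le1/(30k)$, and let $v:\mathbb R\to\mathbb R$ be $1$-regular. Then $\|F-\Pi F\|_4$, $\operatorname{res}(v,F)$ and $\mathbb P(|\Pi F(z)-\mathbb EF(g)|>1)$ are negligible.

*Proof.* We may assume $\mathbb EF(g)=0$ and $v(0)=0$. The Maurey–Pisier inequality [20] gives, for vector-valued $G$ and $q\ge2$,
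$$\|G-\mathbb EG\|_q\le\tfrac\pi2\,\|g_1\|_q\,\|DG\|_q,$$
where $DG$ carries its Euclidean norm. Hence $\|F\|_{4k}\le1/3$. The derivatives of $G-\Pi G$ of order less than $k$ have mean zero, so iteration gives $\|G-\Pi G\|_4\le3^k\|D^kG\|_4$.

For $1\le j\le k$ the Leibniz rule gives
$$|D^k(F^j)|\le k!\,[s^k]\Big(|F|+\frac{\eta s}{1-\eta s}\Big)^j\le k!\,(3\eta)^k\big(|F|+\tfrac12\big)^j,$$
where we evaluated the series at $s=1/(3\eta)$. So the polynomials $p_j=\Pi(F^j)$ satisfy $\|F^j-p_j\|_4\le(9k\eta)^k\le e^{-k}$. Write $p=p_1$ and, for $1\le j<k$,
$$e_j=p_{j+1}-pp_j=(p_{j+1}-F^{j+1})+(F-p)F^j+p(F^j-p_j).$$
Then $\|e_j\|_2\le3e^{-k}$ and $\|p_k\|_2\le\|F^k\|_2\le e^{-k}$. These polynomials have degree less than $2k$. Therefore $E=|p_k|+\sum_j|e_j|$ has negligible norm $\|E\|_z$.

We now argue pointwise.

- Where $|p|\le1$, induction gives $|p_j-p^j|\le\sum_l|e_l|$ for all $j\le k$, and so $|p|^k\le E$.
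- Where $|p|>1$, we have $|p_j|\le|p_{j+1}|+|e_j|$, and so $|p_j|\le E$ for all $j\le k$. In particular $E>1$ there, which proves the tail bound.

Let $\tilde p=\sum_{1\le j<k}v^{(j)}(0)p_j/j!$. Then $|\tilde p-v(p)|\le kE$ everywhere, by Taylor's theorem in the first case and by $|v(p)|\le|p|$ in the second. Finally, $\Pi v(F)-\tilde p$ is the projection of a Taylor remainder bounded by $|F|^k$. Its $L^2(\gamma)$ norm is negligible, and hence so is its norm under $z$. ∎

**Corollary 1.** Let $F,F'$ be $\eta$-regular maps into a space of polynomial dimension, with negligible defects. Assume $\eta\le1/(30k)$ and that $1/\eta$ is polynomial.

(a) If $F$ is scalar, then w.o.p. both $F(g)$ and $F(z)$ are within $31k\eta$ of $\mathbb EF(g)$.

(b) $|\mathbb E\langle F,F'\rangle(z)-\mathbb E\langle F,F'\rangle(g)|\le\text{negligible}\cdot(1+\|F\|_2)(1+\|F'\|_2)$.

*Proof.* For (a), use Gaussian concentration and apply Lemma 2 to $F/(30k\eta)$. For (b), replace $F,F'$ by their projections under both laws and polarize Definition 2. ∎

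**Lemma 3.** In (3), let each $U_t$ be an $\eta$-regular function of $g$. Let $\xi=\xi^0$ or $\xi=\xi^0+\eta g$, with $\xi^0$ fixed.

(a) All $X_t$ and $Y_t$ are $100L^4\eta$-regular functions of $g$.

(b) Let $\tilde X_t$ be the process with each $U_t$ replaced by $\Pi U_t$. Then
$$\|\tilde X_t-\Pi X_t\|_z\le L\max_{s<t}\operatorname{res}(\nabla V_{K_s},Y_s).$$
When the $U_t$ are constant, this bounds $\operatorname{def}(X_t)$.

*Proof.* (a) Let $j!f_j$ be the supremum of $\|D^jX_t\|$ and $\|D^jY_t\|$ over $t$ and $g$. Put $n_j=[s^j]\sum_{l\ge2}f(s)^l$, which depends only on $f_1,\dots,f_{j-1}$. Differentiating (3) gives
$$D^jX_{t+1}=J_tD^jX_t-hB_t^\top\big(\nabla^2V_{K_t}(Y_t)D^jU_t+E_{t,j}\big)+\sqrt{2h}\,D^j\xi_t.$$
Here $\|J_t\|\le1-h$, and $\|E_{t,j}\|\le j!n_j$ by (1) and Lemma 1. The noise term vanishes for $j\ge2$. For $j=1$ its total contribution is at most $\sqrt2\eta$. Summing the geometric series gives $\|D^jX_t\|\le j!L(3\eta^j+n_j)$, and so
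$$f_j\le L^2(4\eta^j+n_j).$$
Take $s=1/(100L^4\eta)$ and $\Sigma_j=\sum_{i\le j}f_is^i$. If $\Sigma_{j-1}\le1/(4L^2)$, then
$$\Sigma_j\le\frac{4L^2\eta s}{1-\eta s}+\frac{L^2\Sigma_{j-1}^2}{1-\Sigma_{j-1}}\le\frac4{99L^2}+\frac1{12L^2}\le\frac1{4L^2}.$$
By induction $f_j\le s^{-j}$.

(b) Apply $\Pi$ to (3), noting that $\Pi$ fixes $\xi$. Then $\Pi X_t$ obeys the recursion of $\tilde X_t$, with an error at step $t$ whose norm under $z$ is at most $hL\operatorname{res}(\nabla V_{K_t},Y_t)$. Contraction and Minkowski's inequality finish the proof. ∎

## V. Approximating the Main Process

### A. Localization

Define the slacks $u_i(y)=c_i-a_i\beta(y)$. We first show that constraints with large slack can be dropped.

**Lemma 4.** Suppose that $u_i(y)\ge\ell$ for all $i\notin S$, or that $c_i-a_i\beta_S(y)\ge\ell$ for all $i\notin S$. Then $|\nabla V(y)-\nabla V_S(y)|=|\beta(y)-\beta_S(y)|$ is negligible.

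*Proof.* Let $\nu=\nu_{K_S,y}$ and $p=\nu(K)$. The covariance of $\nu$ is at most $I$, so $|\beta(y)-\beta_S(y)|\le\sqrt{1-p}/p$. Under the second hypothesis, $1-p\le me^{-\ell^2/2}$ by Lemma 1.

Under the first hypothesis, let $f(x)=\min\{1,\min_{i\notin S}(c_i-a_ix)_+\}$. By Lemma 1, $\delta=\nu_{K,y}(f<1)$ is negligible. By (2),
$$p(1-\delta)(1-p)\le\operatorname{Var}_\nu f\le p\delta,$$
so $1-p$ is again negligible. ∎

Call $S$ *good* if $\Lambda^{-2}I\preceq A_SA_S^\top\preceq I$. The empty set is good. By Properties 1 and 2, $S$ is good whenever $|S|\le r$ and some $y\in K$ has $c_i-a_iy\le7\ell$ for all $i\in S$.

**Proposition 2.** Let $S$ be good.

(a) If $F:\mathbb R^d\to\mathbb R^T$ is $R^{-1}$-regular, then $\operatorname{res}(\nabla V_S,F)$ is negligible.

(b) If $|y|$ and $|c_S|$ are polynomial, then $\nabla V_S(y)$ can be computed deterministically, to any inverse polynomial accuracy, in time $\exp(\text{moderate})$.

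*Proof.* Let $O$ be the negative orthant of $\mathbb R^S$ and let $B=(\Lambda^2A_SA_S^\top-I)^{1/2}$, so that $\|B\|\le\Lambda$. Put $u=\Lambda(A_Sy-c_S)$. Then $e^{-V_S(y)}=\mathbb Ee^{-V_O(Bg+u)}$, and hence
$$\nabla V_S(y)=\Lambda A_S^\top\Gamma(u),\qquad\Gamma(u)=\mathbb E\,\nabla V_O(Bw+u),$$
where $w$ has density proportional to $\exp(-|w|^2/2-V_O(Bw+u))$.

Run (3) with $B_t=B$, $U_t=u$, $K_t=O$ and step $h'$, up to time $t'=h'^{-2}$. Set $\Gamma_\xi(u)=\nabla V_O(Y_{t'})$. For Gaussian $\xi$, Lemma 7 gives
$$|\mathbb E_\xi\Gamma_\xi(u)-\Gamma(u)|\le Q'\sqrt{h'}\,(1+|u|),\tag{7}$$
with $Q'$ polynomial and independent of $h'$. The map $\nabla V_O$ acts coordinatewise by a $1$-regular function.

(a) Substitute $U=\Lambda(A_SF-c_S)$ for $u$ and fix $\xi$. By Lemma 3(a), every $Y_t$ is $100\Lambda^5R^{-1}$-regular. Lemma 2, applied to each coordinate, shows that $\operatorname{res}(\nabla V_O,Y_t)$ is negligible. By Lemma 3(b),
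$$\operatorname{res}(\Gamma_\xi,U)\le(1+\Lambda^2)\max_t\operatorname{res}(\nabla V_O,Y_t).$$
This bound is uniform in $\xi$ and $h'$. Average over $\xi$ and let $h'\to0$, using (7) and the boundedness of $\Pi$ from $L^2(\gamma)$ to $\|\cdot\|_z$.

(b) Choose $h'$ inverse polynomial and small enough in (7). Write $\xi=M^{-1/2}\sum_{j\le M}g^j$ with independent standard Gaussian vectors $g^j$, and replace these one at a time by independent designs. With the other summands fixed, $\Gamma_\xi(u)$ is a $200\Lambda^4M^{-1/2}$-regular function of $g^j$. Its defect is negligible by Lemmas 2 and 3 and (6). Apply Corollary 1(b) with $F'$ constant and average over the other summands. Each replacement then changes $\mathbb E\Gamma_\xi(u)$ negligibly.

The final expectation is an average over $\exp(O(Mk^2\log k))$ paths of polynomial length. By contraction, it suffices to evaluate $B$, $u$, the noise and the scalar nonlinearity to inverse polynomial accuracy. ∎

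To count nearby constraints, define
$$\Psi(y)=\sum_{i=1}^m\chi(u_i(y)),\qquad\chi(u)=\frac1{1+e^{u-3\ell}}.$$
The first three derivatives of $\chi$ are bounded in absolute value by $\chi$. In particular $\chi(u+\delta)\le e^{|\delta|}\chi(u)$.

**Lemma 5.** Suppose $r\ge M^3$. For standard Gaussian $\xi$, the main process satisfies $\max_t\Psi(Y_t)\le r/10$ w.o.p.

*Proof.* *Step 1: equilibrium.* Fix $\rho\in[0,R]$. Let $w\sim\pi_\rho$, $y=\rho(w-w_0)$ and $x\sim\nu_{K,y}$. The density of $x$ is proportional to $\varphi1_K$, where
$$\varphi(x)=e^{-|x-\bar x|^2/(2\tau^2)},\qquad\tau^2=1+\rho^2,\qquad\bar x=-\rho w_0.$$
Let $r'=\lceil r/100\rceil$, and let $\mathcal N$ be the event that $c_i-a_ix\le7\ell$ on some set $S$ of $r'$ indices. We show that $\mathbb P(\mathcal N)=O(\ell^{-2})$.

Since $0\in K$, the integral $\int_{\theta K}\varphi$ is nondecreasing in $\theta$. Differentiating at $\theta=1$ gives $\mathbb E\langle x,x-\bar x\rangle\le\tau^2T$. Hence
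$$\math{}\mathbb E|x|^2+\mathbb E|x-\bar x|^2\le2\tau^2T+|\bar x|^2\le6\tau^2\Lambda^2T.$$
Let $g$ be independent of $x$, and let $\mathcal T$ be the event that
$$|x|,\ |x-\bar x|\le\ell\tau\Lambda\sqrt T,\qquad|g|\le\ell\sqrt T,\qquad\max_ia_ig\le\ell.$$
Then $\mathbb P(\mathcal T)=1-O(\ell^{-2})$. Put $s=28\Lambda\ell$ and $\alpha=(\Lambda\ell)^{-6}$.

Suppose first that $\tau<s/\alpha$. On $\mathcal T$ we have $|x|\le28(\Lambda\ell)^8\sqrt T$. On $\mathcal N$ we have $|x|\ge|A_Sx|\ge\sqrt{r'}R/(2\Lambda)$. So the two events are disjoint, and the claim follows.

Suppose now that $\tau\ge s/\alpha$. Let $x'=x+sg$ and $x''=x'/(1+\alpha)$. On $\mathcal T$ we have $x''\in K$, because $s\ell\le\alpha c_i$. We also have $|x''-x|\le2\alpha\ell\tau\Lambda\sqrt T$, and therefore $\varphi(x)\le e^{4\alpha\ell^2\Lambda^2T}\varphi(x'')$.

Let $\mathcal D$ be the event that $\operatorname{dist}(x',K)\ge s\sqrt{r'}/(4\Lambda)$. For such $x'$, the measure $N(x',s^2I)$ gives $K$ mass at most $e^{-r'/(32\Lambda^2)}$. Integrating the joint density of $(x,x')$ first in $x$, and then changing variables to $x''$, gives
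$$\mathbb P(\mathcal T\cap\mathcal D)\le e^{4\alpha\ell^2\Lambda^2T}(1+\alpha)^Te^{-r'/(32\Lambda^2)}\le\exp\Big(\frac{5T}{(\Lambda\ell)^4}-\frac T{3200\Lambda^3}\Big).$$
This is negligible, since $T\ge M^3$.

On the other hand, fix $x$ for which $\mathcal N$ holds. Its set $S$ is good, so $|A_Sg|^2\ge r'/(2\Lambda^2)$ with probability at least $0.9$. By symmetry, $|(A_Sg)_+|\ge\sqrt{r'}/(2\Lambda)$ with probability at least $0.45$. In that case
$$\operatorname{dist}(x',K)\ge|(A_Sx'-c_S)_+|\ge\frac{s\sqrt{r'}}{2\Lambda}-7\ell\sqrt{r'}=\frac{s\sqrt{r'}}{4\Lambda}.$$
Thus $0.45\,\mathbb P(\mathcal N)\le\mathbb P(\mathcal D)=O(\ell^{-2})$, as claimed.

*Step 2: the process.* By Lemma 1, $\max_i|a_i(x-\beta(y))|\le\ell$ w.o.p. So, with probability $1-O(\ell^{-2})$, fewer than $r'$ indices have $u_i(y)\le6\ell$. Fix $t\ge N$. By Proposition 1, the set of $\xi$ for which fewer than $r'$ indices have $u_i(Y_t)\le5\ell+1$ has measure at least $1/2$.

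By Gaussian concentration, $\xi$ is w.o.p. within distance $\ell$ of this set. Moving $\xi$ by $\ell$ moves $\beta(Y_t)$ by at most $\sqrt2R\ell$. By Property 1, such a move changes at most $2R^2\ell^2$ slacks by more than $1$. Hence w.o.p. at most $r/20$ indices have $u_i(Y_t)\le5\ell$. The remaining indices contribute at most $me^{-2\ell}\le1$ to $\Psi$.

For $t<N$ we have $Y_t=0$, and all slacks exceed $5\ell$. A union bound over $t$ completes the proof. ∎

### B. Discretization

Let $\eta=M^{-1/2}$, and let $z$ be a design in $\mathbb R^{2NT}$ independent of $g$. For a fixed noise sequence $\xi^0$, put
$$\bar u_{t,i}=\mathbb E\,u_i(Y_t(\xi^0+\eta g)).$$
The function being averaged is $\sqrt2R\eta$-Lipschitz in $g$. So, uniformly in $\xi^0$,
$$\max_{t,i}|u_i(Y_t(\xi^0+\eta g))-\bar u_{t,i}|\le\tfrac12\quad\text{w.o.p.}\tag{8}$$
Call $\xi^0$ *admissible* if $\sum_i\chi(\bar u_{t,i})\le r/2$ for all $t$.

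**Proposition 3.** Suppose $r\ge M^3$ and $\xi^0$ is admissible.

(a) W.o.p., $\max_t|\Psi(Y_t(\xi^0+\eta z))-\Psi(Y_t(\xi^0+\eta g))|\le r/(10M)$.

(b) $|\mathbb E\,\mathcal C(\xi^0+\eta z)-\mathbb E\,\mathcal C(\xi^0+\eta g)|\le\text{negligible}\cdot(1+|\xi^0|)^2$.

*Proof.* *Step 1: a localized process.* Let $S_t=\{i:\bar u_{t,i}\le3\ell\}$. Admissibility gives $|S_t|\le r$. The $\bar u_{t,i}$ are the slacks of the point $\mathbb E\beta(Y_t)\in K$, so $S_t$ is good.

Let $X'_t,Y'_t$ be the main process with $V_{S_t}$ in place of $V$ at time $t$, and put $\beta'_t=\beta_{S_t}(Y'_t)$. By Lemmas 1 and 3(a), the maps
$$X'_t,\qquad Y'_t,\qquad\nabla V_{S_t}(Y'_t),\qquad\beta'_t\tag{9}$$
are $\eta'$-regular, with $\eta'=200R^{-11}$. By Proposition 2(a), Lemma 3(b) and (6), they have negligible defects.

Let $u'_{t,i}=c_i-a_i\beta'_t$, and let $\bar u'_{t,i}$ be its Gaussian mean. By Corollary 1(a), under both $g$ and $z$,
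$$\max_{t,i}|u'_{t,i}-\bar u'_{t,i}|\le\zeta:=31k\eta'\quad\text{w.o.p.}\tag{10}$$

*Step 2: the two processes agree.* Under $g$, inequality (8) gives the first hypothesis of Lemma 4 at every $Y_t$, with $S=S_t$. The main path then obeys the localized recursion with negligible error in the drift. By contraction, the maps (9) differ negligibly from $X_t$, $Y_t$, $\nabla V(Y_t)$ and $\beta(Y_t)$ w.o.p. Together with (8) and (10), this gives $|\bar u'_{t,i}-\bar u_{t,i}|\le1$.

Under $z$, inequality (10) now gives $u'_{t,i}\ge\ell$ for all $i\notin S_t$. This is the second hypothesis of Lemma 4 at $Y'_t$. So the localized path obeys the main recursion with negligible error in the drift, and the same agreement holds w.o.p. under $z$.

Both total costs are bounded by a polynomial multiple of $(1+|\xi|)^2$. By Cauchy–Schwarz, we may therefore replace $\mathcal C$ by the cost of the localized process under either law, within the error allowed in (b). Corollary 1(b), applied to each term of (4), proves (b).

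*Step 3: the count of nearby constraints.* Fix $t$ and omit it from the notation. Put $\delta_i=u'_i-\bar u'_i$ and
$$v_i(\delta)=\chi'(\bar u'_i)\,\delta+\chi''(\bar u'_i)(1-\cos\delta).$$
We have $\sum_i\chi(\bar u'_i)\le er/2$. By Step 2, (10) and Taylor's theorem, w.o.p. under either law,
$$\Psi(Y)=\sum_i\chi(\bar u'_i)+\sum_iv_i(\delta_i)+O(1+r\zeta^3).\tag{11}$$
Sort the indices by decreasing $\chi(\bar u'_i)$ and split them into consecutive blocks $I$ of size $r$, the last possibly smaller. Let $\omega_I=\max_{i\in I}\chi(\bar u'_i)$. Each $\omega_I$ after the first is at most the average over the preceding block, so $\sum_I\omega_I\le1+e/2\le3$.

By Property 1, the vector $(\delta_i)_{i\in I}$ is $\eta'$-regular. For $i\in I$, all derivatives of $v_i$ are bounded by $2\omega_I$. Hence
$$F_I=\frac1{2\omega_I\sqrt r}\sum_{i\in I}v_i(\delta_i)$$
is $2\eta'$-regular. Its defect is negligible by Lemma 2 and (6). By Corollary 1(a), w.o.p. under either law, every $F_I$ is within $1$ of its Gaussian mean.

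By (11), both values of $\Psi(Y)$ are thus w.o.p. within $O(\sqrt r+r\zeta^3)$ of the same number. Since $r\ge M^3$ and $M\zeta^3=O(k^3R^{-3})$, this distance is at most $r/(20M)$. A union bound over $t$ proves (a). ∎

### C. Error bounds

**Theorem 1.** Let $(A,b)$ be $\Lambda$-conditioned, with $r\ge M^3$. Drive the main process by $\xi^*=M^{-1/2}(z^1+\dots+z^M)$, where the $z^j$ are independent designs. Then $\max_t\Psi(Y_t)\le r/5$ w.o.p., and
$$|\mathbb E\,\mathcal C(\xi^*)+\log\gamma(\mathcal P)|\le Q\sqrt h+\text{negligible}\le\varepsilon/2.$$

*Proof.* Take independent standard Gaussian vectors $g^j$, and put
$$\xi^{(j)}=\eta(z^1+\dots+z^j+g^{j+1}+\dots+g^M).$$
Let $\mathcal E_j$ be the event that $\max_t\Psi(Y_t(\xi^{(j)}))\le(1+j/M)\,r/10$. By Lemma 5, $\mathcal E_0$ holds w.o.p.

Fix $j<M$ and let $\xi^0=\xi^{(j)}-\eta g^{j+1}$, which is independent of $(g^{j+1},z^{j+1})$. If $\mathcal E_j$ and (8) both hold, then $\sum_i\chi(\bar u_{t,i})\le e^{1/2}r/5$, so $\xi^0$ is admissible. Proposition 3(a) then gives
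$$\mathbb P(\mathcal E_{j+1}^c)\le\mathbb P(\mathcal E_j^c)+\text{negligible}.$$
Hence every $\mathcal E_j$ holds w.o.p., and at every step $\xi^0$ is admissible w.o.p.

The noise $\xi^{(j)}$ and the cost $\mathcal C(\xi^{(j)})$ have polynomial second moments. By Proposition 3(b), and by Cauchy–Schwarz on the inadmissible event, $\mathbb E\,\mathcal C(\xi^{(j+1)})-\mathbb E\,\mathcal C(\xi^{(j)})$ is negligible. Sum over $j$ and apply Proposition 1. ∎

It remains to evaluate the drift along the paths.

**Theorem 2.** There is a deterministic algorithm with the following guarantee. Given $\Lambda$, a rational $\Lambda$-conditioned pair $(A,b)$ and $\varepsilon\in(0,1/2)$, it returns a number $\hat J$ such that
$$e^{-\varepsilon}\gamma(\mathcal P)\le e^{-\hat J}\le e^{\varepsilon}\gamma(\mathcal P).$$
It uses $\mathrm{poly}(\text{input length})\cdot\exp\big((\Lambda\log(mT/\varepsilon))^{O(1)}\big)$ bit operations.

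*Proof.* Suppose first that $r<M^3$, so that $T$ is moderate. The polytope contains the ball of radius $1/\Lambda$ about $x_0$, so $\gamma(\mathcal P)\ge\exp(-\text{moderate})$. Use the midpoint rule on a cube of moderate side, with mesh $\delta=\exp(-\text{moderate})$. The cells meeting $\partial\mathcal P$ lie in $m$ slabs of total Gaussian measure at most $2m\sqrt T\delta$. This attains relative error $\varepsilon$ with $\exp(\text{moderate})$ cells.

Suppose now that $r\ge M^3$. Compute $x_0$ and enumerate the $\exp(O(Mk^2\log k))$ seeds of $\xi^*$. For each seed, start from $\hat X_0=0$ and $\hat S_0=\emptyset$, and do the following at each time $t$.

1. If $\hat S_t$ is not good, abandon the path and assign it cost $0$.
2. Put $\hat Y_t=\rho_t(\hat X_t-w_0)$. Using Proposition 2(b), compute $\hat G_t$ within $h$ of $\nabla V_{\hat S_t}(\hat Y_t)$.
3. Update (3) and (4) with $\hat G_t$ in place of $\nabla V(Y_t)$, with rounding error at most $h^2$.
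4. Put $\hat S_{t+1}=\{i:c_i-a_i(\hat Y_t-\hat G_t)\le2\ell\}$, making the comparisons with tolerance $1$.

Let $\hat J$ be the average cost over all seeds. Because $|\nabla V_S(0)|\le1$ for all $S$, every computed state and cost is polynomially bounded. So is $c_i$ for $i\in\hat S_t$. This gives the running time.

Consider a seed whose exact path satisfies $\max_t\Psi(Y_t)\le r/5$. The entries of $\xi^*$ are at most $\sqrt{8kM}$ in absolute value. Hence $|X_t|\le Q'h^{-1/2}$ and $|Y_{t+1}-Y_t|\le Q'\sqrt h\le1$, with $Q'$ polynomial and independent of $h$. We claim that for every $t$:

- $|\hat X_t-X_t|\le3Rh$;
- $\hat S_t$ is good;
- $u_i(\hat Y_t)\ge\ell$ for all $i\notin\hat S_t$.

This holds at $t=0$. If it holds at time $t$, Lemma 4 gives $|\hat G_t-\nabla V(\hat Y_t)|\le2h$, and contraction gives the first assertion at time $t+1$. Indices in $\hat S_{t+1}$ have $u_i(Y_t)\le2\ell+2$. There are at most $2\Psi(Y_t)\le r$ of them, so $\hat S_{t+1}$ is good. The other indices have $u_i(Y_t)\ge2\ell-2$, and hence $u_i(\hat Y_{t+1})\ge\ell$. This proves the claim.

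For such a seed, the computed cost differs from $\mathcal C(\xi^*)$ by at most $\sqrt h$ times a polynomial quantity independent of $h$. By Theorem 1, the other seeds form a negligible fraction, and their exact and computed costs are polynomial. Therefore $|\hat J-\mathbb E\,\mathcal C(\xi^*)|\le\varepsilon/2$, and Theorem 1 completes the proof. ∎

## VI. Examples

The next corollary covers random normals ($\bar A=0$) and random perturbations of possibly degenerate ones.

**Corollary 2.** Let $T\ge C\log(2m)$ and $0<\varsigma\le1$. Let $\bar A$ satisfy $\|\bar A_S\|\le1$ for all $|S|\le T$, and let $G$ have independent $N(0,1/T)$ entries. Let $A$ be a rational matrix within $\varsigma/(100T)$ of $(\bar A+\varsigma G)/3$ in each entry. With probability at least $1-e^{-cT}$, Properties 1 and 2 hold for all $b$ and all $\Lambda\ge C(\log(2m)+1/\varsigma)$. On this event, Theorem 2 applies to every $b$ with Property 3.

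*Proof.* Fix $S$ with $|S|\le r$, where we may assume $r\le T/25$. Let $H$ be the orthogonal projection onto $\ker\bar A_S$, which has dimension at least $T-r$. Then
$$(\bar A_S+\varsigma G_S)(\bar A_S+\varsigma G_S)^\top\succeq\varsigma^2G_SHG_S^\top.$$
For $p\le n$, the singular values of a standard Gaussian $p\times n$ matrix lie within $\sqrt p+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ [21]. Take $t=\sqrt T/4$. Then $\|G_S\|\le3/2$ and $G_SHG_S^\top\succeq I/4$, except with probability $4e^{-T/32}$. There are at most $(m+1)^r\le e^{T/64}$ sets $S$, and rounding moves each singular value by at most $\varsigma/100$. ∎

In the following two cases the algorithm runs in time $\exp(\log^{O(1)}(T/\varepsilon))$ and is correct with probability tending to one over the instance.

- **Polytopes with many facets.** Take $\bar A=0$, $\varsigma=1$, $m\le T^{O(1)}$ and all $b_i$ at least a positive constant. Property 3 holds with $x_0=0$.
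- **The spherical perceptron below capacity.** Take $\bar A=0$, $\varsigma=1$, $b=0$ and $m\le\alpha T$ with $\alpha<2$ fixed. By Gardner's capacity formula [22], with probability tending to one some $x_0$ of norm $\sqrt T$ has constant margin. Here $\gamma(\mathcal P)$ is an exponentially small solid angle.

## VII. Conclusion

For $\Lambda$-conditioned polytopes with polylogarithmic $\Lambda$, the additive guarantee of [1], whose cost is exponential in $m$, can be replaced by a relative guarantee at quasi-polynomial cost. Neither sparsity nor a nonsingular covariance is needed.

The result has limits. Properties 1 and 2 are promises that the algorithm does not verify. For highly degenerate polytopes $\Lambda$ can be of order $T$ or larger, and the bound is then no better than a grid. We do not treat the controlled processes that [1] also allows. The exponent in Theorem 2 is large, and we make no claim about practical performance. Removing Properties 1 and 2 is the natural next problem.

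## Appendix

**Lemma 6.** For polynomial $d$, there is a design in $\mathbb R^d$ with entries bounded by $\sqrt{8k}$ that is generated from $O(k^2\log k)$ uniform bits. It can be computed to inverse polynomial accuracy in polynomial time.

*Proof.* The Gauss–Hermite rule with $2k$ nodes is exact up to degree $4k-1$, and its nodes satisfy $|x|\le\sqrt{8k}$. The weight at $x$ is $1/\sum_{j<2k}H_j(x)^2$, where the orthonormal Hermite polynomials satisfy $|H_j(x)|\le(1+|x|)^j$. So every weight is at least $k^{-O(k)}$.

For some $q=O(k\log k)$ with $2^q\ge d$, round the weights to multiples of $2^{-q}$ with sum $1$ and relative error at most $e^{-k}/(2d)$. The $d$-fold products of the rounded and exact rules then have density ratio in $[1-e^{-k},1+e^{-k}]$.

Evaluate a uniformly random polynomial of degree less than $4k$ over $\mathbb F_{2^q}$ at $d$ distinct points, and map the values to nodes according to the rounded weights. The resulting coordinates are $4k$-wise independent. So for $\deg p<2k$, the expectation $\mathbb Ep(z)^2$ equals its value under the rounded product rule. ∎

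The following estimates are standard; compare [23].

**Lemma 7.** Let $\pi\propto e^{-H}$ and $\pi'\propto e^{-H'}$ on $\mathbb R^n$, where both Hessians lie between $I$ and $\kappa I$.

(a) $(\mathbb E_\pi|w|^2)^{1/2}\le|\nabla H(0)|+\sqrt n$.

(b) $W_2(\pi,\pi')\le\|\nabla H-\nabla H'\|_{L^2(\pi')}$.

(c) If $h\le1/\kappa$ and $X^+=X-h\nabla H(X)+\sqrt{2h}\,g$ with $g$ independent of $X$, then
$$W_2(\operatorname{Law}X^+,\pi)\le(1-h)W_2(\operatorname{Law}X,\pi)+3\kappa h^{3/2}\sqrt n.$$

*Proof.* Integration by parts gives
$$n=\mathbb E_\pi\langle w,\nabla H(w)\rangle\ge\mathbb E_\pi|w|^2-|\nabla H(0)|\,\mathbb E_\pi|w|,$$
which implies (a). Part (b) combines the Talagrand and logarithmic Sobolev inequalities for $\pi$ [19].

For (c), couple the step synchronously with the stationary Langevin diffusion $\bar X_s$. Since $\mathbb E_\pi|\nabla H|^2\le\kappa n$, the local error $\int_0^h(\nabla H(\bar X_s)-\nabla H(\bar X_0))\,ds$ has $L^2$ norm at most
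$$\kappa h\big(h\sqrt{\kappa n}+\sqrt{2hn}\big)\le3\kappa h^{3/2}\sqrt n.$$
The map $x\mapsto x-h\nabla H(x)$ is a $(1-h)$-contraction, and (c) follows. ∎
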